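# LOWER BOUNDS FOR SOLVING MULTI-COMMODITY SPATIAL EQUILIBRIUM PROBLEMS BY SINGLE-COMMODITY SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Pang's hybrid method computes a linear multi-commodity spatial equilibrium by solving single-commodity subproblems. We bound the performance of every method, deterministic or randomized, that learns the routes only from such subproblems. The method may choose any positive slopes and any intercepts, and it receives the exact prices and the lexicographically least equilibrium flow. Routes may depend on the commodity. Let $\kappa$ bound the condition numbers of the symmetric positive definite regional matrices after diagonal scaling. For two commodities, the best worst-case convergence factor per subproblem is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$; here the hard models have exponentially many regions. For $m\ge4$ commodities, $\kappa\ge2$ and $Q=\sqrt\kappa\ln(1/\epsilon)$, a small relative error $\epsilon$ in the energy norm requires $\Omega(Q/\lceil\log Q/\log m\rceil)$ sweeps, already on models with $Q^{O(1)}$ regions. On the other hand, $O(Q)$ sweeps always suffice.

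**Key Words.** Spatial equilibrium, Transshipment, Linear complementarity, Decomposition, Oracle complexity, Lower bounds.

## 1. INTRODUCTION

A single-commodity spatial equilibrium can be computed efficiently by network methods. Pang [12] used this fact to solve multi-commodity models. His hybrid method sweeps through the commodities, solves a single-commodity subproblem for each, and overrelaxes the result. He proved convergence for symmetric positive definite regional matrices and positive transportation costs, and left open the comparison with other methods.

This paper asks how far any method built on the same subroutine can go. There is much room for ingenuity. One may change the slopes from one subproblem to the next, or extrapolate. One may also store every basic arc returned so far and solve the full multi-commodity problem on those arcs. Since a subproblem can return a whole spanning forest, such a method might be expected to overcome ill-conditioning altogether.

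We show that it cannot. Let $\kappa$ be the scaled condition number of the regional matrices, put $\tau=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and measure relative error in the energy norm. For two commodities, the least worst-case error after $T$ subproblems lies between $\tau^T/2$ and $\sqrt2\,\kappa^{1/4}\tau^{T-1}$ (Theorem 6). The optimal factor per sweep is therefore $\tau^2$, which is Young's factor for optimal overrelaxation on an unconstrained two-block system [14]. This lower bound uses $\exp(O(T\log T))$ regions. For four or more commodities, we construct models with only polynomially many regions on which the order $\sqrt\kappa\log(1/\epsilon)$ is necessary up to a logarithm (Theorem 9 and Corollary 10). The logarithm disappears when the number of commodities is at least a fixed positive power of this order. In both results the routes depend on the commodity and are accessible only through the subroutine.

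Bounds of this order are classical for gradient methods [9]. Woodworth and Srebro [13] proved them for sums of general convex functions with proximal oracles. Their proofs hide a system of orthonormal vectors, and this is not available here, because a rotated network is no longer a network. Other lower bounds restrict the method, to zero-respecting algorithms in [1], or to one particular iteration, as in the graph example of [11] and the analysis of Douglas–Rachford splitting in [6]. We know of no earlier bound in terms of $\kappa$ that covers all methods when the subproblems are network problems.

Our models carry a signal along a chain of markets, losing only the factor $\tau$ at each stage. The routes are random, so that they must be discovered in order. This part is a pointer-chasing argument in the manner of [10], and the two-commodity networks are layered random graphs like those in [7]. In such graphs the signal spreads over exponentially many regions. To keep the size polynomial, we use cross-price effects to gather the signal back into one region after each random layer. This requires a code that the equilibrium decodes almost without loss, but that a few sampled arcs do not reveal. Polynomial round bounds are also known for exact minimum cuts in the streaming model [2]; they use exponentially large capacities and do not concern conditioning.

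## 2. THE MODEL AND THE METHODS

There are $n$ regions and $m$ commodities. A pair consisting of a region and a commodity is called a *port*. Each commodity has its own digraph of routes with positive costs, as is permitted in [12, Theorem 5]. Let $z$ be the vector of flows, $c$ the vector of costs, and $P$ the direct sum of the node-arc incidence matrices. The net imports are $y=Pz$, and the prices in region $\alpha$ are

$$p_\alpha=a_\alpha-B_\alpha y_\alpha. \tag{2.1}$$

An equilibrium satisfies

$$w=c-P^Tp\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{2.2}$$

Fix $\kappa>1$. We assume throughout that each $B_\alpha$ is symmetric and that

$$D_\alpha\preceq B_\alpha\preceq\kappa D_\alpha \tag{2.3}$$

for some positive diagonal matrix $D_\alpha$. Let $B$ and $D$ be the direct sums of these matrices. Write $\|y\|_B^2=y^TBy$, and let $|\cdot|$ denote the Euclidean norm. The equilibria are the minimizers over $z\ge0$ of

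$$f(z)=c^Tz-a^TPz+\tfrac12\|Pz\|_B^2 .$$

They exist and have the same net imports $y^*$. When $y^*\ne0$, the *error* of an estimate $\hat y$ is

$$\operatorname{err}(\hat y)=\|\hat y-y^*\|_B\,/\,\|y^*\|_B .$$

Since $f(z)-f(z^*)=(w^*)^Tz+\frac12\|Pz-y^*\|_B^2$, the relative objective gap $(f(z)-f(z^*))/(f(0)-f(z^*))$ is at least $\operatorname{err}(Pz)^2$. Our lower bounds therefore apply to this gap too.

A *call* specifies a commodity, a positive diagonal matrix $H$ and a vector $g$. It solves (2.2) for that commodity with the price function $p=g-Hy$. The answer consists of the prices and the lexicographically least equilibrium flow, for an arbitrary fixed ordering of the possible arcs. In particular, it shows the arcs used and their costs. A *sweep* consists of one call for each commodity.

A *method* knows $a$, $B$ and $D$, and obtains information about the routes only by calls. It may use random choices and unlimited computation, and it may output any vector $\hat y$. The iterates of the hybrid method, started from zero and with this rule for ties, are generated by such a method.

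## 3. A FIXED-POINT FORMULATION

Fix a positive diagonal matrix $H$ and a vector $p^\circ$ of reference prices, both indexed by all the ports. Introduce the variables

$$\xi=H^{-1/2}(p^\circ-p-Hy),\qquad \eta=H^{-1/2}(p^\circ-p+Hy).$$

Given $\xi$, a sweep with intercepts $p^\circ-H^{1/2}\xi$ determines $\eta=R(\xi)$. Any two solutions of (2.2) satisfy $\Delta p^T\Delta y=-\Delta w^T\Delta z\ge0$, so

$$|\Delta\eta|^2-|\Delta\xi|^2=-4\,\Delta p^T\Delta y\le0 .$$

Thus $R$ is nonexpansive. This holds separately on each connected component of each commodity's network.

Put $\hat B=H^{-1/2}BH^{-1/2}$ and $S=(\hat B-I)(\hat B+I)^{-1}$. Equation (2.1) is equivalent to $\xi=S\eta+e$, where $e=(I-S)H^{-1/2}(p^\circ-a)$. The equilibrium is therefore given by

$$\eta=R(S\eta+e),\qquad y=\tfrac12H^{-1/2}\big((I-S)\eta-e\big). \tag{3.1}$$

If $Se=0$, the second equation gives

$$2\|y\|_B=\big|(I-S^2)^{1/2}\eta-e\big| . \tag{3.2}$$

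Conversely, choose $H$, $p^\circ$, $e$ and symmetric regional blocks $S_\alpha$ of norm at most $\tau$. These choices define a model, and it satisfies (2.3) with $D=H/\sqrt\kappa$.

The upper bounds follow from known algorithms. Part (a) below is Peaceman–Rachford splitting [8], whose factor $\tau$ appears in [6].

**Proposition 1.** *(a) For $m=2$, there is a method with error at most $\sqrt2\,\kappa^{1/4}\tau^{T-1}$ after $T\ge1$ calls.*

*(b) For any $m$, there is a method that reaches error $\epsilon\le1/2$ in $O(\sqrt\kappa\log(1/\epsilon))$ sweeps.*

*Proof.* (a) Let $\rho_\alpha=b_{\alpha12}/\sqrt{b_{\alpha11}b_{\alpha22}}$. With $J=\operatorname{diag}(1,-1)$, condition (2.3) gives $B_\alpha\preceq\kappa JB_\alpha J$. Hence $|\rho_\alpha|\le(\kappa-1)/(\kappa+1)$. Take $p^\circ=a$ and $H_\alpha=(1-\rho_\alpha^2)^{1/2}\operatorname{diag}(B_\alpha)$. Then $e=0$, and $S_\alpha$ has zero diagonal and norm at most $\tau$.

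Start from $\eta=0$ and update the two commodities alternately by (3.1). The half of $\eta$ updated by call $k$ is within $\tau^k|\eta^*|$ of its equilibrium value. After $T$ calls, $|\eta-\eta^*|\le\sqrt2\,\tau^{T-1}|\eta^*|$. Now use (3.2) and $1-\tau^2\ge\kappa^{-1/2}$.

(b) The vector $y^*$ minimizes

$$\Psi(y)=\tfrac12\|y\|_B^2-a^Ty+\min\{c^Tz:Pz=y,\ z\ge0\}.$$

In the $D$-norm the gradient of the quadratic part is $\kappa$-Lipschitz, and a proximal gradient step is one sweep with slopes $\kappa D$. By [3, Theorem 4.4], the accelerated method satisfies

$$\Psi(y^k)-\Psi(y^*)\le2\kappa\|y^0-y^*\|_D^2/(k+1)^2 .$$

The left side is at least $\frac12\|y^k-y^*\|_B^2$. So restarting every $\lceil4\sqrt\kappa\rceil$ sweeps halves the error each time. Q.E.D.

Our hard models are *chains*. The regions of a chain are divided into stages $0,\dots,\Lambda$, with $\Lambda\ge2$. Some ports of a region are designated as inputs and others as outputs. Stage $0$ has no inputs and stage $\Lambda$ has no outputs; in these two stages $S_\alpha=0$. Every other region has equally many inputs and outputs, and on these ports

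$$S_\alpha=\tau\begin{pmatrix}0&O_\alpha^T\\O_\alpha&0\end{pmatrix},$$

where $O_\alpha$ is orthogonal and maps inputs to outputs. Let $O_j$ be the direct sum of the $O_\alpha$ in stage $j$. The vector $e$ is supported on the outputs of stage $0$. Unused ports have no arcs, $H=1$, $p^\circ=0$, and zero rows in $S$. Their $\eta$ and $y$ vanish at equilibrium, and we ignore them.

*Link* $j$ consists of the outputs of stage $j-1$, the inputs of stage $j$, and arcs between them. There are no other arcs. Vectors on a link are written as pairs (outputs, inputs). We use two kinds of link.

- A *fan link of degree* $d$ has arcs of cost $1$ directed from outputs to inputs. At its outputs $H=1$ and $p^\circ=0$. At its inputs $H=d$ and $p^\circ=1$.
- A *wire link* matches the outputs with the inputs. Each pair is joined in both directions by arcs of a small cost $\nu>0$. Here $H=1$ and $p^\circ=0$.

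For a nonempty set $A$, let $\langle A\rangle$ be its indicator vector scaled to unit length. We write $\langle s\rangle$ for $\langle\{s\}\rangle$.

**Lemma 2.** *(a) In a fan link of degree $d$, let $A$ be a set of outputs whose neighborhoods are disjoint and have $d$ elements each. Let $A'$ be the union of these neighborhoods. Then $R(\lambda\langle A\rangle,0)=(0,\lambda\langle A'\rangle)$ for every $\lambda\ge0$.*

*(b) In a wire link with permutation matrix $\Pi$, each entry of $R(x,0)-(0,\Pi x)$ has absolute value at most $\nu$.*

*Proof.* Write $u=p^\circ-p$.

(a) Put $\mu=\lambda/(2\sqrt{|A|})$. Send $\mu/d$ along every arc leaving $A$, and set $u=\mu$ on $A\cup A'$ and $u=0$ elsewhere. The slack of an arc $(\alpha,\beta)$ is $u_\beta-u_\alpha$. It is nonnegative, and it vanishes on the arcs used. On $A$ we have $(\xi,\eta)=(2\mu,0)$, and on $A'$ we have $(\xi,\eta)=(0,2\mu/\sqrt d)$. Both variables vanish elsewhere.

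(b) Matched ports satisfy $y_\alpha=-y_\beta$ and $|u_\alpha-u_\beta|\le\nu$. Hence $|\eta_\beta-\xi_\alpha|=|u_\beta-u_\alpha|\le\nu$, and the same holds with $\alpha$ and $\beta$ exchanged. Q.E.D.

The next lemma says that a method must locate the end of the signal in order to be accurate.

**Lemma 3.** *In a chain, let $x_j$ $(0\le j<\Lambda)$ and $x_j'$ $(1\le j\le\Lambda)$ be unit vectors on the outputs and the inputs of stage $j$, respectively. Suppose that $e=x_0$ and that, for every intermediate stage and every link,*

$$|O_jx_j'-x_j|\le\delta,\qquad \big|R(\tau^{j-1}x_{j-1},0)-(0,\tau^{j-1}x_j')\big|\le\delta\tau^{j-1}. \tag{3.3}$$

*Suppose also that either $\delta=0$, or $\tau\le1-1/\Lambda$ and $\delta\le\Lambda^{-3/2}/60$. Let $v$ be the restriction of an estimate $\hat y$ to the inputs of stage $\Lambda$. If $|v^Tx_\Lambda'|\le|v|/2$, then $\operatorname{err}(\hat y)\ge\tau^{\Lambda-1}/2$.*

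*Proof.* Let $\tilde\eta$ equal $(0,\tau^{j-1}x_j')$ on link $j$. On that link, $S\tilde\eta+e$ is within $\delta\tau^{j-1}$ of $(\tau^{j-1}x_{j-1},0)$. So the residual $R(S\tilde\eta+e)-\tilde\eta$ has norm at most $2\delta\tau^{j-1}$ there. We claim that

$$|\eta^*-\tilde\eta|\le\tfrac1{10},\qquad |(\eta^*-\tilde\eta)_{\text{link }\Lambda}|\le\tfrac1{10}\tau^{\Lambda-1}. \tag{3.4}$$

If $\delta=0$, then $\tilde\eta=\eta^*$. Otherwise put $\theta=(1-1/\Lambda)/\tau\ge1$, and use the Euclidean norm in which the entries of link $j$ are multiplied by $\theta^{j-1}$. The map $R$ acts separately on the links, and $S$ moves entries only between adjacent links. Hence $\eta\mapsto R(S\eta+e)$ is a contraction in this norm, with factor $\tau\theta=1-1/\Lambda$. The weighted residual is at most $2\delta\sqrt\Lambda$. The weighted distance from $\tilde\eta$ to $\eta^*$ is therefore at most $2\delta\Lambda^{3/2}\le1/30$. Since $\theta\ge1$ and $(\tau\theta)^{\Lambda-1}\ge1/3$, the claim follows.

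At $\tilde\eta$, the square of the right side of (3.2) is

$$1+(1-\tau^2)\sum_{j=1}^{\Lambda-1}\tau^{2(j-1)}+\tau^{2(\Lambda-1)}=2 .$$

Thus $2\|y^*\|_B\le\sqrt2+1/10$.

On the inputs of stage $\Lambda$, the matrix $B=H$ is a multiple of the identity and $2H^{1/2}y^*=\eta^*$. The distance from $x_\Lambda'$ to any multiple of $v$ is at least $\sqrt3/2$. By (3.4),

$$2\|\hat y-y^*\|_B\ge(\sqrt3/2-1/10)\,\tau^{\Lambda-1}.$$

The quotient of the two bounds exceeds $\tau^{\Lambda-1}/2$. Q.E.D.

## 4. THE INFORMATION IN A SUBPROBLEM

Let $X$ and $Y$ be finite sets, and let $G$ be a digraph whose arcs run from $X$ to $Y$ and have cost $1$. Write $N(s)\subseteq Y$ for the neighborhood of $s\in X$. To *probe* a set $N$ is to ask whether a given element of $Y$ belongs to it. No element is probed twice, and a positive answer is called a *hit*.

The proof of part (b) below uses the fact that arcs with a common tail are substitutes, which goes back to [5].

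**Lemma 4.** *Consider a call on $G$.*

*(a) The arcs that carry flow in the answer form a forest.*

*(b) Suppose that all neighborhoods except $N(s)$ are known. Then the answer can be computed by probing $N(s)$ adaptively, in such a way that every hit corresponds to an arc leaving $s$ that carries flow in the answer.*

*Proof.* (a) Otherwise a small amount could be sent in either direction around an undirected cycle without changing $y$. By optimality this costs nothing, and one of the two directions gives a lexicographically smaller flow.

(b) Let $z$ be the answer for some arc set, and let $z'$ be the answer after some arcs leaving $s$ are deleted. We first show that $z'\ge z$ on the surviving arcs that leave $s$.

Join every port to an extra node by an arc carrying its net import. Flows then become circulations, and the objective of the call is a separable convex function $f_0$. Decompose $z-z'$ into sign-conformal flows $\zeta$ around simple cycles. Suppose one such $\zeta$ avoids the deleted arcs. Then $z-\zeta$ and $z'+\zeta$ are feasible for the respective problems, and convexity gives

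$$f_0(z-\zeta)+f_0(z'+\zeta)\le f_0(z)+f_0(z').$$

Both are therefore optimal. According to the sign of the first nonzero entry of $\zeta$ on the original arcs, one of them is lexicographically smaller than the corresponding answer. This is impossible.

So every cycle uses a deleted arc, necessarily in its forward direction. A simple cycle leaves $s$ only once, so no cycle uses a surviving arc out of $s$ in the forward direction. This proves the inequality.

Now start with the candidate neighborhood $Y$ for $s$. Solve the call, probe the heads of the arcs used at $s$, and delete the arcs found to be absent. Repeat until all the arcs used are present. The last flow is feasible for $G$ and is the answer for a supergraph of $G$, so it is the answer for $G$. It also determines the prices. By the inequality, an arc that has been hit carries flow at every later step. Q.E.D.

A *code* is a random pair $(\pi,N)$, with $\pi$ uniform on $X$ and $N\subseteq Y$. The *record* of a probing procedure is its list of questions and answers. We call the code *$(h,\gamma)$-private* if the following holds for every deterministic procedure that stops no later than its $h$-th hit: replacing $\pi$ by an independent uniform element changes the law of (record, $\pi$) by at most $\gamma$ in total variation.

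Let $L=T+1$. Draw independent copies $(\pi_j(s),N_j(s))$ of a code for $1\le j\le L$ and $s\in X$. Let $G_j$ be the graph with neighborhoods $N_j(s)$. Fix $s_1\in X$ and define

$$s_{j+1}=\pi_j(s_j).$$

In our models the $G_j$ occupy disjoint sets of ports, no other arcs meet these ports, and all other data are fixed. A call then splits into separate calls on the $G_j$ and a part that the method can answer by itself. We allow a little more: in one *round*, the method makes a call on every $G_j$ simultaneously. Since the lower bounds concern a fixed distribution of models, it suffices to treat deterministic methods.

**Proposition 5.** *Suppose that the code is $(h,\gamma)$-private. Let $J\subseteq X$ be a set of at most $M$ elements, computed from the answers in $T$ rounds. Then*

$$\Pr[s_{L+1}\in J]\le\frac M{|X|}+T\left(\gamma+\frac{T(|X|+|Y|)}{h|X|}\right).$$

*Proof.* Let $V_k$ denote the answers in the first $k$ rounds. Let $\mathcal G_{>j}$ denote all the pairs $(\pi_i(s),N_i(s))$ with $i>j$. Let $\Delta_k$ be the total variation distance between the law of

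$$(V_k,\ \mathcal G_{>k+1},\ s_{k+2})$$

and the law of the same triple with $s_{k+2}$ replaced by an independent uniform element. Clearly $\Delta_0=0$. It suffices to prove, for $1\le k\le T$, that

$$\Delta_k\le\Delta_{k-1}+\gamma+\frac{T(|X|+|Y|)}{h|X|}. \tag{4.1}$$

For $s\in X$, count the arcs of $G_{k+1}$ that leave $s$ and carry flow, and let $n(s)$ be the sum of these counts over the first $k$ rounds. The calls in these rounds are determined by $V_{k-1}$. Hence the function $n(\cdot)$ is determined by $(V_{k-1},\mathcal G_{>k})$. By Lemma 4(a), $\sum_sn(s)\le T(|X|+|Y|)$. Markov's inequality and the definition of $\Delta_{k-1}$ give

$$\Pr[n(s_{k+1})\ge h]\le\Delta_{k-1}+\frac{T(|X|+|Y|)}{h|X|}. \tag{4.2}$$

Next, condition on all pairs except $(\pi_{k+1}(s_{k+1}),N_{k+1}(s_{k+1}))$. The index $s_{k+1}$ depends only on the pairs of earlier graphs, so the omitted pair still has the law of the code. Its first component is $s_{k+2}$. By Lemma 4(b), we can compute $V_k$ by probing its second component, with at most $n(s_{k+1})$ hits.

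Stop this procedure at its $h$-th hit. Let $\mathcal F$ be the event that it finishes with fewer than $h$ hits. The record determines whether $\mathcal F$ occurs, and on $\mathcal F$ it determines $V_k$. Let $s'$ be an independent uniform element. For any set $\mathcal E$ of triples, privacy gives

$$\Pr[(V_k,\mathcal G_{>k+1},s_{k+2})\in\mathcal E]\le\Pr[\mathcal F^c]+\gamma+\Pr[\mathcal F,\ (V_k,\mathcal G_{>k+1},s')\in\mathcal E].$$

The probability of $\mathcal F^c$ is bounded by (4.2), and (4.1) follows. Q.E.D.

## 5. TWO COMMODITIES

**Theorem 6.** *Let $\kappa>1$ and $T\ge2$. There is a finitely supported distribution of two-commodity models satisfying (2.3) such that every method making $T$ calls has*

$$\operatorname{err}(\hat y)\ge\tau^T/2$$

*with probability at least $3/4$. The models have $\exp(O(T\log T))$ regions, bipartite networks, unit costs, and the same $a$ and $B$. Consequently the least worst-case error after $T$ calls lies between $\tau^T/2$ and $\sqrt2\,\kappa^{1/4}\tau^{T-1}$.*

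*Proof.* Put

$$L=T+1,\qquad h=2^{10}T^2,\qquad d=2^{20}T^3,\qquad t=16d^{2L}.$$

Let $X=Y$ have $t$ elements. For the code, take a uniform $d$-element subset $N$ and a uniform element $\pi$ of $N$.

This code is $(h,2h/d)$-private. Indeed, suppose that a record contains $i$ probes and $i'\le h$ hits. Given the record, the law of $\pi$ is a mixture in which the uniform law on the unprobed elements has weight $1-i'/d$. Its distance from the uniform law on $X$ is at most $h/d+i/t$. In sampling without replacement, the expected time of the $h$-th hit is $h(t+1)/(d+1)\le ht/d$. This bounds the expectation of $i$.

Form a chain with $\Lambda=L$. Each stage is a copy of $X$, and each $O_j$ is the identity. Link $j$ is the fan link $G_j$ of degree $d$. It belongs to the first commodity for odd $j$ and to the second for even $j$. Let $e=\langle s_1\rangle$. The chain has $(T+2)t$ regions.

Put $A_0=\{s_1\}$, and let $A_j$ be the neighborhood of $A_{j-1}$ in $G_j$. Two independent $d$-element sets meet with probability at most $d^2/t$. So, except with probability at most

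$$\sum_{j=1}^L\frac{d^{2j}}{2t}\le\frac1{16},$$

the neighborhoods making up each $A_j$ are disjoint. Call such graphs *good*. For good graphs, Lemma 2(a) gives (3.3) with $\delta=0$ and $x_j=x_j'=\langle A_j\rangle$. Moreover $|A_L|=d^L$ and, given the graphs, $s_{L+1}$ is uniform on $A_L$.

Let $v$ be the method's estimate on the last inputs, and put

$$J=\{s:\ v_s^2>|v|^2/(16d^L)\}.$$

This set has at most $16d^L$ elements. By Proposition 5,

$$\Pr[s_{L+1}\in J]\le d^{-L}+T(2h/d+2T/h)\le2^{-7}.$$

By Markov's inequality, the probability that the graphs are good and $|J\cap A_L|>|A_L|/16$ is at most $1/8$. Thus, with probability at least $3/4$, the graphs are good and

$$|v^T\langle A_L\rangle|\le|v|\sqrt{|J\cap A_L|/|A_L|}+|v|/4\le|v|/2 .$$

Lemma 3 gives the lower bound. The upper bound is Proposition 1(a). Q.E.D.

## 6. MODELS OF POLYNOMIAL SIZE

We now construct a private code for which $\langle N\rangle$ can be carried back to $\langle\pi\rangle$ by a few stages and known links.

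Let $q$ be a power of $2$, and let $E$ be the field with $q$ elements. Let $\chi:E\to\{\pm1\}$ be a nontrivial additive character. For a function $\sigma:Z\to E$, we write $\langle\sigma\rangle\in\mathbb R^{Z\times E}$ for the unit vector of its graph.

Suppose that $Z$ is a finite vector space over $E$ with a nondegenerate symmetric bilinear form. The *Walsh transform* $W$ on $\mathbb R^{Z\times E}$ has the entries

$$(q|Z|)^{-1/2}\chi(\zeta\cdot u+\lambda x),\qquad (\zeta,\lambda),\,(u,x)\in Z\times E .$$

It is an orthogonal involution. Up to permutations of rows and columns, it is a tensor power of the normalized $2\times2$ Hadamard matrix.

**Lemma 7.** *Let $Z$ and $Z'$ be two such spaces. For $b$ in a set $\Gamma$, let $g_b\in Z$ and let $M_b:Z'\to Z$ be linear. Suppose that $(b,\mu)\mapsto g_b+M_b\mu$ is a bijection from $\Gamma\times Z'$ to $Z$. Then there is an orthogonal map $O$ such that, for all $b\in\Gamma$ and $\Phi:Z'\to E$, the function*

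$$\sigma(u)=g_b\cdot u+\Phi(M_b^Tu) \tag{6.1}$$

*satisfies*

$$\big|O\langle\sigma\rangle-\langle b\rangle\otimes\langle\Phi\rangle\big|\le2q^{-1/2}.$$

*The map $O$ is a Walsh transform, followed by a permutation and a direct sum of Walsh transforms.*

*Proof.* We have

$$(W\langle\sigma\rangle)(\zeta,\lambda)=q^{-1/2}|Z|^{-1}\sum_u\chi(\zeta\cdot u+\lambda\sigma(u)).$$

The map $M_b$ is injective, so $M_b^T$ is onto. In characteristic $2$ it follows that

$$(W\langle\sigma\rangle)(\lambda g_b+M_b\mu,\lambda)=(W\langle\Phi\rangle)(\mu,\lambda).$$

For fixed $\lambda$, the corresponding slices of $W\langle\sigma\rangle$ and $W\langle\Phi\rangle$ both have norm $q^{-1/2}$, by Parseval's identity. Hence all other entries of $W\langle\sigma\rangle$ vanish.

For $\lambda\ne0$, the map $(b,\mu)\mapsto\lambda g_b+M_b\mu$ is a bijection. Use it to relabel slice $\lambda$, and relabel slice $0$ in any fixed way. The relabeled vector agrees with $\langle b\rangle\otimes W\langle\Phi\rangle$ outside slice $0$, so the two vectors differ by at most $2q^{-1/2}$. Finally, apply the Walsh transform of $Z'\times E$ in each block indexed by $\Gamma$. Q.E.D.

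**Remark.** The case $Z'=0$, $\Gamma=Z$, $g_b=b$ is the device of Bernstein and Vazirani [4]. It gives a single orthogonal map that takes the graph vector of every affine function $Z\to E$ to within $2q^{-1/2}$ of the coordinate vector indexed by its coefficients.

We next define the code. Let $F\supset E$ be the field with $K=q^{10}$ elements. Take $Z=F^3$ and $Z'=F$, with the forms obtained by applying the trace from $F$ to $E$ to the usual scalar products. Let $\Theta$ be a $2\times2$ matrix over $F$ with no eigenvalue in $F$. For $b=(b_1,b_2)\in\Gamma=F^2$, put

$$g_b=(0,\Theta b),\qquad M_b\mu=\mu\rho_b(1,b_1,b_2),$$

where $\rho_b=b_1$ if $b_1\ne0$, and $\rho_b=1$ otherwise. The first coordinate of $g_b+M_b\mu$ is $\mu'=\mu\rho_b$, and the other two are $(\Theta+\mu'I)b$. These determine $b$ and then $\mu$, so Lemma 7 applies. Note that

$$M_b^Tu=\rho_b(u_0+b_1u_1+b_2u_2).$$

Identify $F$ linearly with $E^9\times E$, and write its elements as $(k,\omega)$. Let $X$ be the set of pairs $(b,\phi)$, where $b\in F^2$ and $\phi:E^9\to E$ is affine. Let $Y=Z\times E$. Thus

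$$|X|=K^3,\qquad |Y|=qK^3 .$$

Choose $\pi=(b,\phi)$ uniformly, and choose independent uniform elements $r_k\in E$ for $k\in E^9$. Put

$$\Phi(k,\omega)=\phi(k)\,\omega+r_k ,$$

and let $N$ be the graph of the function $\sigma$ in (6.1). It always has $K^3$ elements.

**Lemma 8.** *This code is $(q^2,5/q)$-private.*

*Proof.* Let $k_b(u)$ be the $E^9$-component of $M_b^Tu$. For $u\ne u'$, put $\Delta=u-u'$. The polynomial $b_1(\Delta_0+b_1\Delta_1+b_2\Delta_2)$ is nonconstant and has degree at most $2$. It therefore takes each value for at most $2K$ pairs $b$. The kernel of $(k,\omega)\mapsto k$ has $q$ elements, and $K$ pairs have $b_1=0$. Hence

$$\Pr_b[k_b(u)=k_b(u')]\le(2Kq+K)/K^2\le3q/K. \tag{6.2}$$

Fix a procedure that stops no later than its $q^2$-th hit. List the distinct points $u$ for which it probes some $(u,x)$, in order, together with the values $\sigma(u)$. This list determines the record.

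Compare the code with an ideal experiment, in which $\sigma$ is a uniformly random function independent of $\pi$. In the ideal experiment, the first probe at a new point is a hit with probability $1/q$. The expected length of the list is thus at most $q^3$, and the length exceeds $q^4$ with probability at most $1/q$. The list is also independent of $b$. By (6.2), the probability that two of its points have the same value of $k_b$ is at most

$$\frac1q+\frac{q^8}2\cdot\frac{3q}K=\frac5{2q}.$$

Now fix $\pi$ and a possible list whose points have distinct values of $k_b$. Under the code, the values of $\sigma$ at these points are independent and uniform, because they involve different $r_k$. So the list has the same probability in both experiments. The two laws of (list, $\pi$) therefore differ by at most $5/(2q)$. In the ideal experiment the list and $\pi$ are independent, and the triangle inequality completes the proof. Q.E.D.

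**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $m\ge4$, $\kappa>1$ and $T\ge2$. There is a finitely supported distribution of $m$-commodity models satisfying (2.3), with at most $T^C$ regions, in which only the routes of the first commodity are random. Every method that makes at most $T$ calls for this commodity has*

$$\operatorname{err}(\hat y)\ge\tfrac16\,\tau^{\,CT\lceil\log T/\log m\rceil}$$

*with probability at least $3/4$, even if it is given all the other data.*

*Proof.* Let $q$ be the least power of $2$ exceeding $C_0T^4$, where $C_0$ is a large absolute constant. Put $\delta=2q^{-1/2}$, and use the code above.

*Decoding.* The following four fixed operations lead from $\langle N\rangle$ to $\langle\pi\rangle$.

1. The orthogonal map of Lemma 7 takes $\langle N\rangle$ to within $\delta$ of $\langle b\rangle\otimes\langle\Phi\rangle$.

2. For each $k$, the function $\Phi(k,\cdot)$ is affine on $E$. Apply the map of the Remark in every block indexed by $F^2\times E^9$. Errors in different blocks are orthogonal. So $\langle b\rangle\otimes\langle\Phi\rangle$ is taken to within $\delta$ of $\langle A\rangle$, where
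$$A=\{(b,k,\phi(k),r_k):k\in E^9\}.$$

3. Use a fan link of degree $1$ whose arcs drop the last coordinate. The elements of $A$ have distinct images. By Lemma 2(a), the link takes $\langle A\rangle$ exactly to $\langle b\rangle\otimes\langle\phi\rangle$.

4. Apply the map of the Remark for $E^9$ in every block indexed by $F^2$. It takes $\langle b\rangle\otimes\langle\phi\rangle$ to within $\delta$ of $\langle\pi\rangle$.

*Construction of the chain.* Let $m'$ be the largest power of $2$ with $2m'\le m$. Then $m'\ge2$ and $(m')^3>m$. The Walsh transforms above have order at most $q^{31}$. By their tensor structure, each is a product of $O(\lceil\log q/\log m\rceil)$ maps which, up to permutations, are block diagonal with orthogonal blocks of order at most $m'$. Make each such map a stage and each block a region. Realize the permutations by wire links.

For $j=1,\dots,L=T+1$ in turn, place the fan link $G_j$ of degree $K^3$, followed by a copy of operations 1–4. End with a wire link into a last stage indexed by $X$, and let $e=\langle s_1\rangle$. Insert identity stages and wire links so that two conditions hold: every fan link has odd index, and each region meeting a fan link has only one port in that link.

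It remains to assign commodities to the ports. All fan links receive the first commodity. A wire link defines a bipartite multigraph on the regions, of maximum degree at most $m'$. By König's theorem, its edges can be properly colored with $m'$ colors. Use the commodities $1,\dots,m'$ as colors in odd links, and $m'+1,\dots,2m'$ in even links. The ports of each region then have distinct commodities, as required.

The length of the chain satisfies

$$\Lambda=O(T\lceil\log q/\log m\rceil)=O(T\lceil\log T/\log m\rceil).$$

There are at most $(\Lambda+1)q^{31}\le T^C$ regions. Since $\Lambda=O(T\log q)$, a sufficiently large $C_0$ ensures that $\delta\le\Lambda^{-3/2}/60$.

*The error.* Suppose first that $\tau\le1-1/\Lambda$. Give the wire arcs the cost $\nu=\delta\tau^\Lambda(2|Y|)^{-1/2}$.

Define the vectors of Lemma 3 by following $\langle s_1\rangle$ along the chain. By Lemma 2(a), the link $G_j$ takes $\langle s_j\rangle$ to $\langle N_j(s_j)\rangle$. In the decoder, take exact images under the stages and permutations. At the last stage of each of operations 1, 2 and 4, replace the image by the stated target vector. The decoder thus delivers $\langle s_{j+1}\rangle$. Lemma 2 shows that (3.3) holds, with $x_\Lambda'=\langle s_{L+1}\rangle$.

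Let $v$ be the method's estimate on the last inputs, and let $J=\{s:|v_s|>|v|/2\}$. This set has at most four elements. By Lemma 8 and Proposition 5,

$$\Pr[s_{L+1}\in J]\le\frac4{K^3}+T\left(\frac5q+\frac{T(1+q)}{q^2}\right)\le\frac14 .$$

Outside this event, Lemma 3 gives $\operatorname{err}(\hat y)\ge\tau^{\Lambda-1}/2$.

If $\tau>1-1/\Lambda$, build the chain with $1-1/\Lambda$ in place of $\tau$. It still satisfies (2.3), and the bound becomes $(1-1/\Lambda)^{\Lambda-1}/2\ge1/6$. Q.E.D.

**Corollary 10.** *Let $m\ge4$, $\kappa\ge2$, $0<\epsilon\le1/36$ and $Q=\sqrt\kappa\ln(1/\epsilon)$. Suppose that a method makes at most $T$ sweeps and reaches error $\epsilon$, with probability greater than $1/4$, on every model that satisfies (2.3) and has at most $Q^C$ regions. Then*

$$T=\Omega\!\left(\frac{Q}{\lceil\log Q/\log m\rceil}\right).$$

*If $m\ge Q^\vartheta$ for a fixed $\vartheta>0$, the optimal number of sweeps is $\Theta(Q)$.*

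*Proof.* We may assume that $2\le T\le Q$. For $\kappa\ge2$ we have $\ln(1/\tau)\le4/\sqrt\kappa$. Theorem 9 then gives

$$4CT\lceil\log Q/\log m\rceil\ge\sqrt\kappa\ln(1/(6\epsilon))\ge Q/2 .$$

The upper bound is Proposition 1(b). Q.E.D.

## 7. CONCLUSION

We have determined how much can be gained by reorganizing the single-commodity subproblems of the hybrid method. With two commodities and no limit on the number of regions, the factor $\tau$ per subproblem can be attained and cannot be improved. With four or more commodities, the order $\sqrt\kappa\log(1/\epsilon)$ is necessary up to a logarithm even for polynomially many regions. Neither adaptive slopes, randomization, nor exact optimization over the arcs already found can avoid these bounds.

The bounds count calls and say nothing about algorithms that read the cost table directly. They use the lexicographic rule for ties and commodity-dependent routes; we have not proved them for complete route graphs. The exponent $C$ in Theorem 9 is large, and we have not tried to reduce it. It remains open whether the logarithm in Corollary 10 can be removed for fixed $m$, and whether models of polynomial size suffice for two or three commodities.
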